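# THE SPECTRUM OF CERTIFICATION EXPONENTS IN HARD-BUDGET EVALUATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When all planned runs of a task agree, one run per task determines a benchmark score. The narrowest honest interval at that budget has width of order $M^{-3/4}$ on $M$ tasks. We determine where this exponent comes from and which others can replace it. We allow any finite task model and any benchmark law, and set the hard budget to the least expected cost of computing every score. For repeated binary paths, with any benchmark that excludes some label pattern, the optimal width is $\Theta(M^{-3/4})$ if some mixture of the cheapest procedures is unbiased, and $\Theta(M^{-2/3})$ otherwise. When a query can return several bits, cheapest procedures can check one another and new exponents appear. Over all models whose cheapest procedures have constant cost, the high-confidence exponents below one are exactly $2/3$, $3/4$, the rational points of a Cantor set in $[4/5,5/6]$, and all rationals in $[5/6,1)$. The Cantor set comes from the doubling map and has measure zero and Hausdorff dimension one. Every lower bound allows adaptive policies.

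## 1 INTRODUCTION

An honest interval must cover the score of every fixed cohort, although it need only be short on the cohorts an evaluator expects. Anonymous (2026) studies this problem for pure cohorts, whose labels agree within each task. At a budget of one completed path per task, the optimal width is $\Theta(M^{-3/4})$. The attaining design omits about $\sqrt M$ tasks and spends the savings on repeats.

Suppose the evaluator instead reports the majority of five runs. On a pure cohort this is the same number, and it costs the same to compute. Yet we show that its optimal width is $\Theta(M^{-2/3})$. The exponent therefore depends on how the cheapest way of computing the score fails on unexpected tasks.

This raises our question: *at the budget that just suffices to compute the score of an expected cohort, which exponents can honest certification have?*

The answer is governed by an index $k\ge1$ of a single task, which measures how far its cheapest procedures can check one another. For constant-cost models the high-confidence exponent is $(k+1)/(k+2)$. The finite values of $k$ are exactly $1$ and the rationals satisfying

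$$k\ \ge\ 2+2\{2^jk\}\qquad\text{for every integer }j\ge0,\tag{1}$$

where $\{\cdot\}$ is the fractional part. For instance, the exponents $13/16$ and $9/11$ both occur, and nothing between them does.

There are three main results:

- a criterion separating the exponents $2/3$ and $3/4$, sharp up to constants for every error level below $1/3$;
- a formula for the exponent of every constant-cost model, with an attaining design; and
- the complete set of exponents, each realized by an explicit binary model.

## 2 Related work

**Honest fixed-cohort evaluation.** We take the hard budget, the path model and the use of omission to pay for audits from Anonymous (2026); see also Cheng et al. (2026). Their lower bounds use late events and sparse contamination, as ours do. They treat the mean on pure cohorts over a range of budgets. We vary the task model and concentrate on the critical budget. The general problem of being honest on a large class and short on a small one is studied by Cai & Low (2004).

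**Classifications of exponents.** The closest classification we know is that of Belov, Erkhov & Osinenko (2026). They show that the queries saved when solving all $m$ copies of a finite problem can have order $m^{1/(L+1)}$ for integers $L\ge1$, and no other unbounded sublinear power. They weight layers of decision trees by successive powers of a small parameter, as we do for integer indices. Estimating an average permits a second kind of check, through outcome frequencies, and this produces the Cantor set. Finite partial monitoring has four regret orders (Bartók et al., 2014), while Lattimore (2022) finds further exponents in variants of that problem.

**Tools.** We use exponential supermartingales (Howard et al., 2021), the reverse martingale of sampling without replacement (Bardenet & Maillard, 2015), and control variates at several sample sizes (Giles, 2008). The lower bound uses the conversion of behavioral into mixed strategies (Kuhn, 1953) and the stack representation of adaptive sampling (Lattimore & Szepesvári, 2020). The Cantor set itself is known in dynamics (Urbański, 1986; Nilsson, 2009).

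Table 1: The nearest results.

| Work | Quantity | Exponents |
|---|---|---|
| Anonymous (2026) | Honest width for the pure-cohort mean, one path per task | $3/4$ |
| Belov et al. (2026) | Query savings with all answers correct | $1/2,1/3,1/4,\dots$ |
| This paper | Honest width at the critical budget | Two isolated values, a Cantor part, and a rational interval |

## 3 A FIXED-COHORT PROBLEM WITH GENERAL TASKS

A task has a *type* $x$ in a finite set $\mathcal X$ and a score $g(x)\in[0,1]$. There are finitely many queries, each a function on $\mathcal X$ with a positive cost. A query is asked at most once per task, and its availability may depend on that task's history. Some sequence of adaptive queries identifies the type. A cohort $(x_1,\dots,x_M)$ has target $\theta=M^{-1}\sum_i g(x_i)$.

The *path model* of Anonymous (2026) has $\mathcal X=\{1,\dots,K+1\}^L$. Coordinate $x_r$ is the event time of path $r$, whose label is $Y_r=\mathbf 1\{x_r=K+1\}$. A unit-cost query advances an unresolved path by one step. The score is the mean label unless stated otherwise. Types in $\{K,K+1\}^L$ are *late*, and types with all labels equal are *pure*.

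**Coverage and width.** A policy may randomize, adapt, interleave and omit tasks. Its cost must be at most $B$ on every run. Its interval $I$ must cover $\theta$ with probability at least $1-\alpha$ on every cohort in $\mathcal X^M$.

A *benchmark* is a law $\mu$ on $\mathcal X$ such that $g$ is not constant on its support $P$. Let $W_\alpha(M,B)$ be the infimum of $\mathbb E|I|$ over such policies when the cohort is drawn from $\mu^{\otimes M}$. The benchmark affects only how width is measured. The model is fixed as $M\to\infty$, and constants may depend on it.

**Procedures.** A one-task history $h$ also denotes the set of types consistent with it. It is *regular* if $\mu(h)>0$ and an *alarm* otherwise. For regular $h$ put $\hat g(h)=\mathbb E_\mu[g\mid h]$, and call $h$ *decided* if $g$ is constant on $h\cap P$.

A *procedure* $T$ is a deterministic decision tree for one task that stops at any alarm. It is *exact* if all its regular leaves are decided. Let $c$ be the least $\mu$-expected cost of an exact procedure, and let $\mathcal O$ be the set of exact procedures attaining it. If $T$ takes $x$ to the leaf $h$, define

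$$a_T(x)=\mathbf 1\{h\text{ is an alarm}\},\qquad b_T(x)=\begin{cases}g(x)-\hat g(h),&h\text{ regular},\\0,&\text{otherwise.}\end{cases}$$

For $T\in\mathcal O$, both functions vanish on $P$. The model is *constant-cost* if every $T\in\mathcal O$ costs exactly $c$ on every type in $P$. The late pure benchmark is an example, with $c=K$.

## 4 CRITICAL CERTIFICATION LAWS

**Proposition 1** (Critical budget). *Fix $0<\alpha<1/3$. Then $W_\alpha(M,\beta M)=\Theta(M^{-1/2})$ for $0<\beta<c$, and $W_\alpha(M,\beta M)=O(M^{-1})$ for $\beta>c$.*

From now on write $W_\alpha(M)=W_\alpha(M,cM)$. Call a type *silent* if no procedure in $\mathcal O$ raises an alarm on it. A law $p$ on $\mathcal O$ is an *unbiased mixture* if $\sum_Tp_Tb_T(x)=0$ for every silent $x$.

**Theorem 2** (The first two exponents). *Fix $0<\alpha<1/3$ and any model.*

*(a) If there is no unbiased mixture, then $W_\alpha(M)=\Theta(M^{-2/3})$.*

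*(b) If there is one, then $W_\alpha(M)=O(M^{-3/4})$. This order is exact if every $T\in\mathcal O$ has $b_T(x)\ne0$ for some silent $x$.*

**How far can procedures check one another?** A *perturbation* is a vector $\nu\in\mathbb R^{\mathcal X}$ of total mass zero with $\nu_x\ge0$ outside $P$. Thus $\mu+s\nu$ is a law for small $s>0$. Write $\nu(f)=\sum_x\nu_xf(x)$.

A *schedule* is a function $H:\mathcal O\to[1,\infty)$, with level sets $A_z=\{T:H(T)\ge z\}$. For $z>1$, let $\mathcal N_z$ be the cone of perturbations such that

$$\nu(a_T)=0\ \text{ for all }T\in A_{z-1},\qquad \nu(h)=0\ \text{ for all leaves }h\text{ of all }T\in A_{2z}.$$

The schedule is *admissible* if the following hold for every $z>1$.

- **(A1)** There are weights $p^z_T>0$, $T\in A_z$, with $\sum_{T\in A_z}p^z_T\,\nu(b_T)=0$ for all $\nu\in\mathcal N_z$.
- **(A2)** $\nu(b_T^2)=0$ for all $T\in A_{z+1}$ and $\nu\in\mathcal N_z$.

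The *index* $k$ is the supremum of $\max H$ over admissible schedules. Since $H\equiv1$ is admissible, $k\ge1$.

**Theorem 3** (Index law). *Consider a constant-cost model. If $k<\infty$, put $\gamma=(k+1)/(k+2)$.*

*(a) For every $\alpha\in(0,1)$, $W_\alpha(M)=O(M^{-\gamma})$.*

*(b) For every $\varepsilon>0$ there are $\alpha_0>0$ and $M_0$ such that $W_\alpha(M)\ge M^{-\gamma-\varepsilon}$ whenever $\alpha\le\alpha_0$ and $M\ge M_0$.*

*If $k=\infty$, then $W_\alpha(M)=O(M^{-1})$. All these bounds also hold for the expected width on the worst cohort in $P^M$.*

Thus $\gamma=\lim_{\alpha\to0}\limsup_{M\to\infty}\log(1/W_\alpha(M))/\log M$ when $k<\infty$, and likewise with $\liminf$. We call $\gamma$ the *critical exponent*.

**Theorem 4** (Spectrum). *The finite indices of constant-cost models are exactly $1$ and the rationals satisfying (1). Hence the critical exponents below one form the set*

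$$\left\{\tfrac23,\tfrac34\right\}\ \cup\ (\mathbb Q\cap\mathcal C)\ \cup\ \left(\mathbb Q\cap\left[\tfrac56,1\right)\right).$$

*Here $\mathcal C$ is a Cantor set with extreme points $4/5$ and $5/6$. It has measure zero and Hausdorff dimension one, and its rational points are dense in it.*

**Construction and proof mechanism.** The following calculation is informal; Appendices A–C give the proofs. Suppose we aim for error $u$ in the total $M\theta$. We can omit $u^2$ tasks and so afford about $u^2$ complete audits. Run each procedure of height $z$ on about $u^{z+2}$ tasks, so that $M\approx u^{k+2}$.

Contamination at rate $s=u^{-(z+1)}$ can bias the height-$z$ runs by $u$. An alarm exposes it within $1/s$ runs, which is height $z-1$. A shift in outcome frequencies exposes it within $1/s^2$ runs, which is height $2z$. If neither check applies, the biases must cancel, as (A1) requires. Errors that cancel still have standard deviation $u$ after $u^2/s$ runs, which is height $z+1$ and explains (A2).

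Subtracting one preserves the fractional part of a height, and doubling doubles it. Condition (1) says that the resulting chain of checks never needs a height above $k$.

## 5 Consequences for repeated paths

Throughout this section $0<\alpha<1/3$ and $L\ge2$.

**Corollary 5** (Path dichotomy). *In the path model, suppose some label pattern has $\mu$-probability zero. Then $W_\alpha(M)=\Theta(M^{-3/4})$ if an unbiased mixture exists, and $W_\alpha(M)=\Theta(M^{-2/3})$ otherwise.*

*Proof.* An optimal procedure never buys a step whose event is certain, or a $K$th step whose answer is certain. Such a step ends its path, gives no information and could be deleted. Every alarm is therefore an event before step $K$, so late types are silent.

Run $T\in\mathcal O$ on the late type with the excluded pattern. Its leaf is regular, so some path is unfinished. Flipping that path's label gives a late type in the same leaf with a different mean. Hence $T$ errs on one of the two, and Theorem 2 applies. □

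**Other scores.** Let $P$ consist of the two late pure types. Let $g$ be a symmetric function of the labels with $g(0,\dots,0)=0$ and $g(1,\dots,1)=1$. The optimal procedures complete one path, and the silent types are the late ones. An unbiased mixture exists exactly when $g=\sum_rp_rY_r$, which by symmetry means that $g$ is the mean.

The mean therefore has width $\Theta(M^{-3/4})$, recovering the known law. Every other such score has width $\Theta(M^{-2/3})$. This includes majority vote for odd $L\ge3$ and, after complementing, the all-subsets pass@$j$ statistic for $2\le j\le L$.

**Early events.** With early events, abandoning a path and starting another can be the cheapest way to learn a pure label, as in the restart strategies of Luby et al. (1993).

**Corollary 6** (Restarts). *In the path model, let $P$ be the set of all pure types. The width is $\Theta(M^{-3/4})$ if, for every $r$, running path $r$ to its end is optimal. Otherwise it is $\Theta(M^{-2/3})$.*

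*Proof.* If these $L$ procedures are optimal, their uniform mixture is unbiased.

Conversely, an optimal $T$ follows a fixed sequence of steps until it sees an event or completes a path. Both answers are possible at every step, so all types are silent. Suppose the sequence touches $d_T$ paths. Let $x^r$ have an event at step one of path $r$ and label one on all other paths. Then $T$ outputs zero on $x^r$ exactly when its sequence touches $r$, so $\sum_rb_T(x^r)=d_T-1$. An unbiased mixture must therefore use only single-path procedures. Unbiasedness at $x^r$ then gives path $r$ weight $1/L$. Apply Corollary 5. □

For example, take $K=3$ and let a task have label one with probability $1/20$. Otherwise give its paths independent event times with law $(3/4,1/20,1/5)$. One path costs $1.5275$ on average, whereas restarting once after one step costs less than $1.495$. The critical exponent is $2/3$, even though the score is the mean and the cohort is pure.

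## 6 MODELS ATTAINING EVERY EXPONENT

Let $k$ be $1$ or a rational satisfying (1). Define $z^*=2z$ for $1<z<2$, and $z^*=z-1$ for all other $z\ge1$. Let $Z$ be the orbit of $k$ under this map, stopped before it reaches zero. Each doubling produces a number $2+2\{2^jk\}\le k$. Hence $Z\subset[1,k]$, and $Z$ is finite because $k$ is rational.

For each $z\in Z$, a task has a label $y_z$ and two auxiliary bits $w_z,w'_z$. Every assignment of these bits is a legal type, and $g=|Z|^{-1}\sum_zy_z$. The benchmark is uniform on the assignments satisfying the integer equations

$$y_z=w_z+w'_z\qquad(z\in Z).$$

Reading all bits costs two. For each $z$ there are also two unit-cost queries $S_z,S'_z$, each returning a bundle of bits:

- Both return $w_z,w'_z$ and every label except $y_z$.
- If $z+1\in Z$, both also return $w_{z+1},w'_{z+1}$.
- If $z/2\in Z\cap(1,2)$, then $S_z$ also returns $w_{z/2}$, and $S'_z$ also returns $w'_{z/2}$.

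Each bundle determines the score on $P$. So $c=1$, the optimal procedures are the single bundles, and the model is constant-cost. Appendix C.2 shows that its index is $k$.

For $k=10/3$ the orbit is the cycle

$$\tfrac{10}3\to\tfrac73\to\tfrac43\to\tfrac83\to\tfrac53\to\tfrac{10}3 .$$

This gives a fifteen-bit task with critical exponent $13/16$.

## 7 Conclusion

The exponent $3/4$ for pure cohorts reflects the existence of an unbiased mixture of cheapest procedures. Without one, the exponent is $2/3$. These are the two isolated points of a spectrum whose remaining structure comes from checks by alarms and by frequencies.

The results have three limits. Theorem 3 identifies the exponent as $\alpha\to0$, and we do not claim that its $\varepsilon$ can be removed at a fixed $\alpha$. Models with random optimal costs are treated only as far as Theorem 2 reaches. The models with exponents above $3/4$ use bundled queries and auxiliary bits, and we do not know the spectrum for grid means with single-cell queries over larger alphabets.

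## A UPPER-BOUND PROOFS

The *audit* $\circ$ is a procedure that continues until it identifies the type or raises an alarm. Thus $b_\circ=0$ and $a_\circ=\mathbf 1_{\mathcal X\setminus P}$. We treat it as a separate symbol even if it belongs to $\mathcal O$.

Fix an admissible schedule $H$ with maximum $\kappa$. Let $M$ be large and put $\lambda=M^{-1/(\kappa+2)}$.

### A.1 A one-task exponential inequality

**Lemma 7.** *There are constants $C,\delta>0$, a law $\pi$ on $\mathcal O\cup\{\circ\}$ with $\pi_\circ=O(\lambda^\kappa)$, and functions $\psi_T^\pm$ of the leaf reached by $T$, such that at every type*

$$\sum_T\pi_T(1-a_T)e^{\pm\delta\lambda b_T-\psi^\pm_T}\le1+\frac CM,\qquad \sum_T\pi_T(\psi_T^\pm)^2\le\frac CM .\tag{2}$$

*Moreover, $\sum_T\pi_T\psi_T^\pm=0$ on $P$.*

*Proof.* Suppose $z>1$, $f=0$ on $P$, and $\nu(f)=0$ for all $\nu\in\mathcal N_z$. We first show that

$$f\le C\sum_{T\in A_{z-1}}a_T+\sum_{T\in A_{2z}}\chi_T,\qquad \sum_{T\in A_{2z}}\chi_T=0\ \text{ on }P,\tag{3}$$

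for some functions $\chi_T$ of the leaf of $T$ that vanish on alarms.

By Farkas' lemma, $f$ is a linear combination of the functions $1$, $a_T$ for $T\in A_{z-1}$, and leaf indicators for $T\in A_{2z}$, minus a nonnegative function supported outside $P$. If $A_{2z}$ is empty, evaluation on $P$ shows that the constant term is zero. Otherwise absorb it into one $\chi_T$. Values on alarm leaves can be absorbed into the first sum, since $A_{2z}\subseteq A_{z-1}$. Evaluation on $P$ gives the equality in (3).

Next take the weights $p^z$ from (A1), with $p^1\equiv1$. Summing over the values $z$ of $H$, set

$$\pi_T\propto\sum_{z\le H(T)}\lambda^{\kappa-z}p_T^z,\qquad \pi_\circ\propto\lambda^\kappa .$$

The normalizer is bounded above and below, so $\pi_T\asymp\lambda^{\kappa-H(T)}$. Put $\bar a=\sum_T\pi_Ta_T$.

Up to normalization, $\sum_T\pi_T(\pm\lambda b_T+2\lambda^2b_T^2)$ is a finite sum of terms $\lambda^{\kappa+1-z}f$, where

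$$f=\pm\sum_{T\in A_z}p_T^zb_T\qquad\text{or}\qquad f=2\sum_{T\in A_{z+1}}p_T^{z+1}b_T^2 .$$

If $z\le1$, such a term is at most $C\lambda^\kappa a_\circ\le C'\bar a$.

If $z>1$, admissibility lets us apply (3). The alarm part is at most $C'\bar a$, because $\lambda^{\kappa+1-z}=O(\pi_T)$ on $A_{z-1}$. The other part is $\sum_{T\in A_{2z}}\pi_T\phi_T$, with $\phi_T=\lambda^{\kappa+1-z}\chi_T/\pi_T$. Since $\lambda^{\kappa-2z}=O(\pi_T)$ on $A_{2z}$,

$$\phi_T=O(\lambda^{1+z}),\qquad \pi_T\phi_T^2=O(\lambda^{\kappa+2})=O(1/M).$$

Adding the terms gives

$$\sum_T\pi_T(\pm\lambda b_T+2\lambda^2b_T^2)\le C_1\bar a+\sum_T\pi_T\phi_T^\pm,$$

where the last sum vanishes on $P$. Take $\delta\le\min(1,1/C_1)$ and $\psi^\pm=\delta\phi^\pm$. Since $e^y\le1+y+y^2$ for $|y|\le1$, the first sum in (2) is at most

$$1-\bar a+\delta C_1\bar a+2\sum_T\pi_T(\psi_T^\pm)^2\le1+C/M.\qquad\square$$

### A.2 The design and its coverage

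Visit the tasks in uniformly random order, applying an independent procedure from $\pi$ to each. Start a task only if the remaining budget is at least $c_{\max}$, the largest cost of any procedure. This enforces the hard budget.

Let $\tau$ be the number of tasks processed and $r=M-\tau$. If an alarm occurs or $\tau<M/2$, report $[0,1]$. Otherwise let $\hat g_i$ be the output on the $i$th task visited, let $\Psi_n^\pm$ be the sum of the first $n$ observed values of $\psi^\pm$, and report

$$\frac1\tau\sum_{i\le\tau}\hat g_i\ \pm\ \left\{\frac{C_\alpha+|\Psi^+_\tau|+|\Psi^-_\tau|}{\delta\lambda\tau}+\frac{C_\alpha(\lambda^{-1}+\lambda r)}{M}\right\}.\tag{4}$$

Fix any cohort, and let $\bar g_n$ be the true mean score of the first $n$ tasks in the order. Given the order, (2) shows that

$$(1+C/M)^{-n}\prod_{i\le n}(1-a_i)e^{\pm\delta\lambda b_i-\psi_i^\pm}$$

is a nonnegative supermartingale for each sign. Take $C_\alpha\ge C+\log(4/\alpha)$. By Ville's inequality, outside an event of probability $\alpha/2$, either an alarm occurs or the first radius in (4) bounds the distance from the center to $\bar g_\tau$.

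The sequence $\bar g_{M-j}-\theta$ is a martingale in $j$, with variance at most $j/M^2$ for $j\le M/2$. Apply Doob's inequality to $j\le\lambda^{-2}$ and to each block $2^{l-1}\lambda^{-2}<j\le2^l\lambda^{-2}$, $l\ge1$. This gives

$$\mathbb P\left\{\exists j\le M/2:\ |\bar g_{M-j}-\theta|>\frac{C_\alpha(\lambda^{-1}+\lambda j)}M\right\}\le\frac{1+4\sum_{l\ge1}2^{-l}}{C_\alpha^2}.$$

Requiring also $C_\alpha^2\ge10/\alpha$ proves honesty.

### A.3 Expected width

On cohorts in $P^M$ there are no alarms. Lemma 7 makes $\Psi^\pm$ martingales of bounded total variance, so $\mathbb E|\Psi^\pm_\tau|=O(1)$.

Let $S$ be the cost of running the assigned procedures on all $M$ tasks. Each costs at least some $c_{\min}>0$, since $g$ is not constant on $P$. Hence

$$r\le(S-B+c_{\max})_+/c_{\min}.\tag{5}$$

Take $B=cM$. We have $\mathbb E(S-cM)^2=O(\lambda^{-4})$ in each of two cases.

- In a constant-cost model, only audits contribute to $S-cM$. Their number is binomial with mean $O(\lambda^{-2})$. This holds on every cohort in $P^M$.
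- If $\kappa\le2$, then under $\mu^{\otimes M}$ the variable $S-cM$ has mean $O(\lambda^{-2})$ and variance $O(M)=O(\lambda^{-4})$.

In both cases $\mathbb Er^2=O(\lambda^{-4})$. Since $\lambda^{-3}\le M$, we also get $\mathbb P(r>M/2)=O(1/(\lambda M))$. Equation (4) now gives

$$\mathbb E|I|=O\big(1/(\lambda M)\big)=O\big(M^{-(\kappa+1)/(\kappa+2)}\big).$$

A finite index is attained (Appendix C.1), so Theorem 3(a) follows. For the upper bound in Theorem 2(a), use $H\equiv1$. For Theorem 2(b), let $H=2$ on the support of an unbiased mixture and $H=1$ elsewhere. This schedule is admissible because, for $1<z\le2$, every $\nu\in\mathcal N_z$ is supported on silent types.

### A.4 The remaining upper bounds

If $k=\infty$, choose an admissible schedule with maximum $\kappa\ge4|\mathcal O|$. One of the intervals $[\kappa-2j,\kappa-2j+2)$, $1\le j\le|\mathcal O|$, contains no value of $H$. Its midpoint $z$ satisfies $A_{z-1}=A_{z+1}\ne\emptyset$ and $A_{2z}=\emptyset$. With $\pi\propto p^z$, inequality (3) gives (2) with $\lambda=1$ and $\psi^\pm=0$. By (5), $r=O(1)$, so the width is $O(1/M)$.

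If $B=\beta M$ with $\beta>c$, mix one optimal procedure with a fixed positive audit rate, keeping the mean cost below $\beta$. Again (2) holds with $\lambda=1$, $\psi^\pm=0$ and small $\delta$. Hoeffding's inequality and (5) give $\mathbb Er^2=O(1)$, so the width is $O(1/M)$.

For $0<\beta<c$, identify the types of a fixed positive fraction of randomly chosen tasks and use Hoeffding's interval.

## B INFORMATION-LIMIT PROOFS

Consider a sequence of honest policies with $M\to\infty$, budget at most $cM$, and error levels tending to $\bar\alpha$. Put $J=MI$. Suppose that $\mathbb E|J|=o(u)$ for deterministic numbers $u\to\infty$.

Probabilities refer to the prior $\mu^{\otimes M}$, under which no alarm occurs. Transcripts include all random seeds. We write $X\lesssim Y$ if $|X|/Y$ is bounded in probability on the event under discussion.

### B.1 Posterior coverage

Let $\rho$ be a law whose support contains $P$. Under $\rho^{\otimes M}$, given a transcript with final histories $h_1,\dots,h_M$, the types are independent with laws $\rho(\cdot\mid h_i)$. The policy's action probabilities cancel, so the transcript likelihood ratio is $\Lambda_\rho=\prod_i\rho(h_i)/\mu(h_i)$. Let $m_\rho,v_\rho$ be the posterior mean and variance of $M\theta$, and put

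$$G_\rho=\{v_\rho\le u^2,\ \operatorname{dist}(m_\rho,J)\le u\}.$$

**Lemma 8.** *Let $\rho$ and the transcript event $E$ vary along the sequence. If $(\Lambda_\rho-1)\mathbf 1_E\to0$ in probability, then $\limsup\mathbb P(E\setminus G_\rho)\le\bar\alpha$.*

*Proof.* Fix $\delta\in(0,1)$. With probability tending to one, $|J|+1\le\delta^2u$. Consider such a transcript outside $G_\rho$.

If $v_\rho\ge\delta^2u^2$, the Berry–Esseen theorem bounds its posterior coverage by $C(|J|+1)/\sqrt{v_\rho}\le C\delta$. Otherwise $\operatorname{dist}(m_\rho,J)>u$, and Chebyshev's inequality bounds that coverage by $\delta^2$.

Honesty, integrated over $\rho^{\otimes M}$, therefore gives $\bar\alpha\ge(1-C'\delta)\limsup\mathbb P(E\setminus G_\rho)$. Let $\delta\to0$. □

In particular, $\liminf\mathbb P(G_\mu)\ge1-\bar\alpha$.

### B.2 An adaptive transcript as a mixture of procedures

For each regular history $h$ and available query $q$, draw in advance an independent stack of i.i.d. answers under $\mu(\cdot\mid h)$. Whenever any task is asked $q$ at $h$, use the next entry. This reproduces the transcript law.

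Put $\omega(n)=\min(n^{2/3},\sqrt M)$. By the law of the iterated logarithm and Kolmogorov's inequality, answer counts in the first $n$ entries deviate from their means by $\lesssim\omega(n)$, uniformly over $1\le n\le M$.

Let $N_h$ count the tasks reaching $h$, let $N_{h,q}$ count those asked $q$ there, and let $F_h$ count those ending there. Given the transcript, build a random procedure as follows. Independently at each regular $h$, ask $q$ with probability $N_{h,q}/N_h$ and otherwise stop. Stop also if $N_h=0$.

Let $n_T$ be $M$ times the probability of obtaining $T$, so that $\sum_Tn_T=M$. Define $\bar N_h,\bar N_{h,q},\bar F_h$ as $\mu(h)$ times the total weight of procedures that respectively contain $h$, ask $q$ at $h$, and stop at $h$. We claim that each count $N$ and its barred version satisfy

$$N-\bar N\lesssim1+\omega(N).\tag{6}$$

In particular, $1+N\lesssim1+\bar N\lesssim1+N$.

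We prove (6) by induction from the root, where $N=\bar N=M$. If $N_h=0$, all counts below $h$ vanish and their barred versions are at most $\bar N_h\lesssim1$. Otherwise $\bar N_{h,q}=N_{h,q}\bar N_h/N_h$ and $\bar F_h=F_h\bar N_h/N_h$. The claim for these counts follows because $\omega(n)/n$ is nonincreasing.

For a regular child $h'$ of $(h,q)$, put $p=\mu(h')/\mu(h)$. Then $\bar N_{h'}=p\bar N_{h,q}$ and $N_{h'}-pN_{h,q}\lesssim\omega(N_{h,q})$. The latter also gives $N_{h,q}\lesssim1+N_{h'}$, which completes the induction.

### B.3 What the budget permits

Work on $G_\mu$. Each undecided final history contributes a fixed positive posterior variance. So $F_h\lesssim u^2$ for undecided $h$. By (6), inexact procedures have total weight $\lesssim u^2$.

Let $c_T$ be the expected cost of $T$, and let $n_0=\sum_{T\notin\mathcal O}n_T$. The hard budget gives

$$\sum_Tn_T(c_T-c)\le B-cM+\sum_h(\bar F_h-F_h)(\operatorname{cost}(h)-c).\tag{7}$$

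The last sum is $\lesssim\sqrt M$. In a constant-cost model, a regular history of cost other than $c$ is a leaf only of procedures outside $\mathcal O$, so that sum is $\lesssim1+n_0^{2/3}$. Exact procedures outside $\mathcal O$ have $c_T-c$ bounded below by a positive constant. Hence

$$n_0\lesssim u^2+\sqrt M\ \text{ in general},\qquad n_0\lesssim u^2\ \text{ in constant-cost models}.\tag{8}$$

If $B=\beta M$ with $\beta<c$ and $u=o(\sqrt M)$, the left side of (7) is at least $-o(M)$ in probability, while the right side is $(\beta-c)M+o(M)$. This contradiction proves the lower bound in Proposition 1.

### B.4 Hidden perturbations

Fix a perturbation $\nu$, and deterministic numbers $0<s\le1/u$ and $\eta\to0$. Call $\nu$ *hidden* on a transcript if both of the following hold for all procedures $T$, optimal or not:

- If $\nu(a_T)>0$, then $n_T\le\eta/s$.
- If $\nu(h)\ne0$ for some leaf $h$ of $T$, then $n_T\le\eta/s^2$.

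**Lemma 9.** *Outside an event of probability at most $\bar\alpha+o(1)$, whenever $G_\mu$ occurs and $\nu$ is hidden,*

$$\sum_Tn_T\,\nu(b_T)\lesssim u/s,\tag{9}$$

$$n_T\lesssim u^2/s\quad\text{for every }T\in\mathcal O\text{ with }\nu(b_T^2)>0.\tag{10}$$

*Proof.* Put $\rho=\mu+s\nu$. Write $\Lambda_\rho$ as a product, over used stack entries, of the factors $\rho(h'\mid h)/\mu(h'\mid h)=1+O(s)$. On the hidden event, each stack $(h,q)$ falls into one of three cases.

1. Some alarm child has positive $\nu$-mass. By (6), $sN_{h,q}\to0$ in probability, so the stack's product tends to one.
2. No alarm child has positive mass, but some child has nonzero mass. Every procedure using $(h,q)$ then has a leaf of nonzero mass, so $s^2N_{h,q}\to0$ in probability. The partial products form a mean-one martingale with variance $(1+O(s^2))^n-1$ after $n$ entries. By Doob's inequality, the product tends to one.
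3. All children have zero mass. Then every factor equals one.

By Lemma 8, we may assume that $G_\rho$ occurs as well.

Call a regular history $h$ *mixed* if $g$ is not constant on $h\cap\operatorname{supp}\rho$. Its posterior variance is then at least a constant times $s$. So $F_h,\bar F_h\lesssim u^2/s$ for mixed $h$. An optimal procedure with $\nu(b_T^2)>0$ has a mixed leaf, which proves (10).

Put $e_h=\nu((g-\hat g(h))\mathbf 1_h)$, which vanishes unless $h$ is mixed. Summing over regular histories, we have exactly

$$m_\rho-m_\mu=s\sum_h\frac{F_he_h}{\rho(h)},\qquad \sum_Tn_T\nu(b_T)=\sum_h\frac{\bar F_he_h}{\mu(h)}.$$

By (6) and $s\le1/u$,

$$m_\rho-m_\mu-s\sum_Tn_T\nu(b_T)\ \lesssim\ su^2+s(u^2/s)^{2/3}\le2u.$$

On $G_\mu\cap G_\rho$ we also have $|m_\rho-m_\mu|\le2u+|J|\lesssim u$. This proves (9). □

### B.5 Lower bounds in Theorem 2

For (a), the restrictions of the $b_T$, $T\in\mathcal O$, to silent types have a convex hull that misses zero. Choose a separating vector supported on silent types outside $P$. Subtract multiples of $\mu$ from its positive and negative parts to make each have mass zero. This gives perturbations $\nu^\pm$, supported on silent types, with

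$$\nu^+(b_T)-\nu^-(b_T)\ge1\qquad(T\in\mathcal O).$$

If the lower bound fails, then along a subsequence we can take $M^{1/4}\le u=o(M^{1/3})$. Put $s=M^{-2/3}$. On $G_\mu$, (8) gives $sn_0\to0$ in probability. Also $s^2M\to0$. For $\eta\to0$ slowly enough, both perturbations are therefore hidden on $G_\mu$, up to probability $o(1)$.

With probability at least $1-3\alpha-o(1)$, (9) holds for both. It makes $\sum_Tn_T(\nu^+-\nu^-)(b_T)$ of order $o(M)$. But this sum is at least $M-O(n_0)$, a contradiction.

For (b), take a perturbation supported on silent types and positive on all those outside $P$. If the bound fails, take $u=o(M^{1/4})$ and $s=uM^{-3/4}$. Again $sn_0\to0$ on $G_\mu$ and $s^2M\to0$. With probability at least $1-2\alpha-o(1)$, (10) gives $n_T\lesssim uM^{3/4}=o(M)$ for every $T\in\mathcal O$. Together with (8), this contradicts $\sum_Tn_T=M$. □

### B.6 Lower bound in Theorem 3

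If part (b) fails, there is a sequence as above with $\bar\alpha=0$ and $u=M^{1/(\kappa+2)}$ for some $\kappa>k$. We construct an admissible schedule with maximum $\kappa$.

Only finitely many cones can occur as $\mathcal N_z$, and each is polyhedral. Fix a finite generating set for each. For every generator $\nu$ and rational $\sigma>1$, apply Lemma 9 with $s=u^{-\sigma}$ and $\eta=1/\log u$. Replace the factors implicit in $\lesssim$ by $\log u$.

Each of these countably many implications has probability tending to one, as do $G_\mu$ and $n_0\le u^2\log u$. By diagonalization, choose one transcript for each policy so that each statement holds eventually. Pass to a subsequence on which every $\ell_T=\lim\log_u(1+n_T)$ exists.

Outside $\mathcal O$ we have $\ell_T\le2$. On $\mathcal O$ define $H(T)=\max(1,\ell_T-2)$. Since $\sum_Tn_T=u^{\kappa+2}$, the maximum of $H$ is $\kappa$.

Fix $z>1$. Every procedure outside $A_{z-1}$ has $\ell_T<z+1$, and every procedure outside $A_{2z}$ has $\ell_T<2z+2$. Choose a rational $\sigma\in(1,z+1)$ so that these strict bounds still hold with $\sigma$ and $2\sigma$ on the right. Every generator $\nu$ of $\mathcal N_z$ is then eventually hidden at scale $u^{-\sigma}$.

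If $T\in\mathcal O$ and $\nu(b_T^2)>0$, then (10) gives $\ell_T\le\sigma+2<z+3$. Hence $T\notin A_{z+1}$, which proves (A2).

Procedures outside $A_z$ have $\ell_T<z+2$. So (9) gives, for some $\delta>0$ and every generator $\nu$,

$$\sum_{T\in A_z}n_T\nu(b_T)=O(u^{z+2-\delta}).$$

Project $(n_T)_{T\in A_z}$ orthogonally onto the common kernel of these fixed linear forms. The vector moves by $O(u^{z+2-\delta})$, while its entries are at least $u^{z+2-o(1)}$. The projection is therefore eventually positive, which proves (A1).

Thus $H$ is admissible, contradicting $\kappa>k$. The worst-cohort statement follows because a maximum over $P^M$ is at least the benchmark average. □

## C PROOF OF THE SPECTRUM THEOREM

### C.1 Necessity

Let $k<\infty$. We first show that the set of admissible schedules is closed. Suppose $H_n\to H$ with each $H_n$ admissible, and fix $z>1$. Choose $\zeta\in(1,z)$ close to $z$ so that:

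- the level sets of $H$ at $\zeta-1,\zeta,\zeta+1,2\zeta$ equal those at $z-1,z,z+1,2z$; and
- none of the first four numbers is a value of $H$.

For large $n$, $H_n$ has the same four level sets. Its conditions at $\zeta$ are then the conditions for $H$ at $z$.

The set is also bounded, so $k$ is attained. Among admissible schedules with maximum $k$, choose one maximizing $\sum_TH(T)$. Let $V$ be its finite set of values.

*Claim.* If $z\in V$ is not an integer, then $V$ contains one of $z-1$, $z-2$, $2z$, or else $z>2$ and $2z-2\in V$.

Suppose not. Raise all procedures of height $z$ to $z+\eta$, for a small $\eta>0$. Level sets can only grow, so cones can only shrink. The only changed level sets are $A_\zeta$ for $z<\zeta\le z+\eta$, and they become the old $A_z$.

For these $\zeta$, the new $\mathcal N_\zeta$ lies in the old $\mathcal N_z$, because $z-1,2z\notin V$. So (A1) persists. If $z>2$, the new $\mathcal N_{\zeta-1}$ lies in the old $\mathcal N_{z-1}$, because $z-2,2z-2\notin V$. So (A2) persists. If $z<2$, take $z+\eta<2$, so that (A2) places no condition on these $A_\zeta$. The raised schedule is admissible, contradicting the choice of $H$ or the definition of $k$. This proves the claim.

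Let $f\ne0$ be a fractional part occurring in $V$, and apply the claim to the least $z\in V$ with $\{z\}=f$. Either $2z\in V$ with $z\ge1+f$, or $2z-2\in V$ with $z\ge2+f$. In both cases $V$ contains a number at least $2+2f$ with fractional part $\{2f\}$.

If $k$ is not an integer, induction from $f=\{k\}$ proves (1). Since $V$ is finite, the sequence $\{2^jk\}$ takes finitely many values, so $k$ is rational. Integers $k\ge2$ satisfy (1) directly.

### C.2 Attainment

Consider the model of Section 6. A bundle indexed by $z$ has error

$$b_T=(y_z-w_z-w'_z)/|Z|$$

whenever it raises no alarm.

**The index is at least $k$.** Give $S_z$ and $S'_z$ height $z$. Fix $\zeta>1$, $\nu\in\mathcal N_\zeta$, and a bundle $T$ indexed by $z\ge\zeta$. Since $T\in A_{\zeta-1}$, it raises no alarm on the support of $\nu$.

If $z\ge2$, then $S_{z-1}\in A_{\zeta-1}$ reads all of $y_z,w_z,w'_z$. It raises an alarm whenever their equation fails. Hence $b_T=0$ on the support of $\nu$.

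If $z<2$, then $S_{2z},S'_{2z}\in A_{2\zeta}$. Each of $y_z,w_z,w'_z$ is a function of the leaf of one of these two bundles. So $\nu(y_z)=\nu(w_z)=\nu(w'_z)=0$, and $\nu(b_T)=0$.

This proves (A1) with equal weights. Bundles in $A_{\zeta+1}$ have $z>2$, so the first case also proves (A2).

**The index is at most $k$.** Take any admissible $H$, and put $H_z=\max\{H(S_z),H(S'_z)\}$. Suppose $\zeta=H_z>1$.

Let $x$ and $x^0$ have $(y_z,w_z,w'_z)$ equal to $(1,0,0)$ and $(1,1,0)$ respectively, with all other bits zero. Then $x^0\in P$, so the difference $\nu$ of the point masses at $x$ and $x^0$ is a perturbation. We have $\nu(b_T)=1/|Z|$ for the two bundles indexed by $z$, and $\nu(b_T)=0$ for all others. By (A1), $\nu\notin\mathcal N_\zeta$.

Any two bits of the block $(1,0,0)$ are consistent with $P$. So $x$ raises an alarm only if $z\ge2$, and then only on the bundles indexed by $z-1$. The two types differ only in $w_z$, which is read only by bundles indexed by $z$ or $z^*$. Those indexed by $z$ are not in $A_{2\zeta}$. Therefore $\nu\notin\mathcal N_\zeta$ forces $z\ne1$ and

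$$H_{z-1}\ge H_z-1\quad\text{if }z\ge2,\qquad H_{2z}\ge2H_z\quad\text{if }1<z<2.$$

Now suppose the excess $H_z-z$ is positive for some $z$. Along the orbit of $z$, the excess never decreases, and it at least doubles at each doubling step. The orbit cannot reach $1$, so it makes infinitely many doubling steps. This is impossible because $Z$ is finite. Hence $H_z\le z\le k$ for all $z$.

### C.3 The shape of the spectrum

Condition (1) fails for $k<2$, holds at $k=2$, and fails on $(2,3)$ already at $j=0$. It holds for every $k\ge4$.

For $k\in[3,4]$, put $t=(4-k)/2$. Then (1) says exactly that $t$ lies in the closed set

$$E=\big\{t\in[0,\tfrac12]:\ \{2^jt\}\notin(0,t)\text{ for all }j\ge0\big\}.$$

This is the bifurcation set of the doubling map with a hole at zero. By results of Urbański (1986) and Nilsson (2009), it is a Cantor set of Lebesgue measure zero and Hausdorff dimension one; see Kalle et al. (2018, Theorem 1.1 and Proposition 2.3). It contains $0$ and $1/2$.

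Its rational points are dense. Indeed, for $x=1-t<1$ the condition reads $\{2^jx\}\le x$ for all $j$. Let $x_n=2^{-n}\lfloor2^nx\rfloor$ with $n\ge1$. Each $\{2^jx_n\}$ is a multiple of $2^{-n}$ that is at most $\{2^jx\}\le x$. It is therefore at most $x_n$, so $1-x_n\in E$.

Finally, let $\mathcal C$ be the image of $E$ under $t\mapsto(5-2t)/(6-2t)$, which is the map from $t$ to $(k+1)/(k+2)$. This map is bi-Lipschitz from $[0,1/2]$ onto $[4/5,5/6]$ and preserves rationality in both directions. Theorem 4 follows. □
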